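# A Canonical Quantum Algorithm for Symmetric Properties of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum estimators for entropies and other symmetric properties of a distribution are usually designed, and proved optimal, one property at a time. We show that a single algorithm is nearly query-optimal for all such properties that are mildly stable. Given purified access to a distribution $\mathbf p$ on $[n]$, it makes $T\cdot\mathrm{poly}(\log(nT)/\delta)$ queries and outputs a distribution $\hat{\mathbf p}$. With high probability, every symmetric functional $F$ that some $T$-query algorithm estimates within $\epsilon$ satisfies $|F(\hat{\mathbf p})-F(\mathbf p)|\le 2\epsilon+2\omega_F(\delta)$. Here $\omega_F(\delta)$ bounds the change of $F$ when probabilities and their cumulative counts move by factors $e^{\pm\delta}$. This covers Rényi entropies of all orders. For one distribution, it gives the quantum version of Valiant's canonical tester that Bravyi, Harrow and Hassidim asked for. The proof characterizes the query complexity of these problems by a control problem for a single label.

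## I. Introduction

The entropies of a distribution, its support size and its distance from uniformity do not depend on the names of the outcomes. Such *symmetric* properties have a general classical theory. Valiant's canonical tester [1] is nearly optimal for all those that are suitably continuous in total variation, and universal plug-in estimators are optimal for many at once [3], [4].

The quantum picture is more fragmentary. Xiong, Gao and Li [5] estimate the Rényi entropy $H_\alpha$ of non-integer order $\alpha>1$ with $\widetilde O(n^{\max\{1/2,1-1/\alpha\}}/\epsilon)$ queries. They split the probabilities into geometric levels, estimate an additive statistic on each level, and locate the unknown scale by binary search. Other problems have needed different tools, such as collision finding for uniformity [6] and $k$-distinctness for min-entropy [7].

Bravyi, Harrow and Hassidim [6, Section 1.2] noticed this diversity. They posed the challenge of finding a quantum canonical tester, that is, of characterizing optimal quantum algorithms for arbitrary symmetric properties. The design of [5] suggests a concrete form of their question:

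> Can an adaptive search over additive statistics $\sum_i h(p_i)$ match the best quantum algorithm for every symmetric problem?

We show that it can, once the statistics are evaluated by running a protocol on all labels in parallel.

### A. Main results

Write $\Lambda=\log(nT)/\delta$. We assume that $n$ exceeds a fixed power of $\Lambda$.

*1) A canonical algorithm:* Theorem 3 gives an algorithm with $\Lambda^{O(1)}T$ queries that does not know which functional will be evaluated. Its output satisfies
$$|F(\hat{\mathbf p})-F(\mathbf p)|\le 2\epsilon+2\omega_F(\delta)$$
simultaneously for all symmetric $F$ that can be estimated within $\epsilon$ using $T$ queries. The theorem also shows that a symmetric promise problem is essentially no harder than its hardest pair of instances, with small perturbations allowed.

*2) A one-label formula:* We define a convex set $\mathcal H_S$ of functions of one real variable, independent of $n$ and of the problem. By Theorems 1 and 2, the query complexity is essentially the least $\sqrt S$ for which the statistics $\sum_i h(p_i)$, $h\in\mathcal H_S$, separate every yes-instance from every no-instance. Thus algorithms come from exhibiting members of $\mathcal H_S$, and lower bounds come from inequalities valid on $\mathcal H_S$.

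*3) An example:* Theorem 4 uses both directions. Approximating the best probability of guessing an outcome in $s$ attempts takes $n^{3/4\pm o(1)}s^{-1/4}$ queries, for $s\le n^{1-\Omega(1)}$.

Our overhead is polynomial in $1/\delta$, so we do not determine the optimal dependence on precision. We count only queries, and we do not treat pairs of unknown distributions.

### B. Related works

*Classical symmetric estimation:* Valiant and Valiant [2] showed that linear estimators are nearly optimal for a broad class of additive functionals. Our use of local moments follows Han, Jiao and Weissman [4]. Our stability condition is weaker than continuity in total variation, which fails for $H_\alpha$ when $\alpha\ne1$.

*Quantum estimation:* Gilyén and Li [8] asked for a systematic approach to quantum distribution testing. Frameworks based on singular value transformation [5], [8], [9] give upper bounds for additive functionals. Matching lower bounds have been proved case by case, for example for $H_\alpha$ with $\alpha\le1/2$ [10]. Our parallel simulation uses the catalyst construction of Belovs and Yolcu [11]. The quadratic relation between duration and queries below resembles the bomb model of Lin and Lin [12].

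*Quantum lower bounds:* Sample-to-query lifting [13] gives the square root of the classical sample complexity, which is not always tight [14]. Kayal, Magniez, Sen and Szabó [15] interpolate between priors by varying one label, and then match moments. We use a similar interpolation, but turn its derivative into an algorithm. We also use Zhandry's idea of purifying a random oracle [16]. The lower bound in our example adapts the difference method of Ambainis, Kokainis and Vihrovs [17] and the recursion of Belovs [18].

### C. Organization

Section II defines one-label protocols. Section III gives the algorithm, Section IV proves its optimality, and Section V draws the consequences. Two lemmas are proved in the Appendix.

## II. Preliminaries

### A. Notation

We call $p_i$ the *mass* of label $i$, and put $N_{\mathbf p}(t)=|\{i:p_i>t\}|$.

**Definition 1.** A distribution $\mathbf q$ on $[n]$ is a *$\delta$-perturbation* of $\mathbf p$ if, for all $t>0$,
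$$N_{\mathbf q}(e^\delta t)\le e^\delta N_{\mathbf p}(t),\qquad N_{\mathbf p}(e^\delta t)\le e^\delta N_{\mathbf q}(t).$$
The set of these $\mathbf q$ is $\mathcal N_\delta(\mathbf p)$. We put $\omega_F(\delta)=\sup\{|F(\mathbf p)-F(\mathbf q)|:\mathbf q\in\mathcal N_\delta(\mathbf p)\}$.

Since $\sum_ip_i^\alpha=\int_0^\infty\alpha t^{\alpha-1}N_{\mathbf p}(t)\,dt$, we have $\omega_{H_\alpha}(\delta)\le\delta(1+\alpha)/|1-\alpha|$, including the limits $\alpha=0,\infty$. After sorting, a $\delta$-perturbation is within total variation distance $e^{2\delta}-1$ of $\mathbf p$. Hence Shannon entropy has $\omega(\delta)=O(\delta\log(n/\delta))$.

For a function $h$ on $[0,1]$, write $h(\mathbf p)=\sum_ih(p_i)$. We use the same notation for multisets, and write $h(\mu)=\int h\,d\mu$ for measures. The *loss* is $\ell_h=-\operatorname{Re}h$.

### B. Purified quantum query-access

An algorithm may apply controlled $U$ and $U^\dagger$, where
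$$U|0\rangle=\sum_{i=1}^n\sqrt{p_i}\,|\phi_i\rangle|i\rangle$$
and the $\phi_i$ are unknown unit vectors in a finite-dimensional garbage space $\mathcal G$. For sets $\mathcal Y,\mathcal Z$ of distributions, $Q(\mathcal Y,\mathcal Z)$ is the number of queries needed to distinguish them with error at most $1/3$, in the worst case over $\mathcal G$ and $U$.

### C. Standard tools

Let $\mathrm{Poi}(\nu)$ be a Poisson process with finite intensity $\nu$, viewed as a multiset. For bounded measurable $g$ and $f$, the Mecke and perturbation formulas [19] state that
$$\mathbb E\sum_{x\in \mathrm{Poi}(\nu)}g(\mathrm{Poi}(\nu),x)=\int\mathbb E\,g(\mathrm{Poi}(\nu)+x,x)\,d\nu(x),\tag{1}$$
$$\frac{d}{dr}\mathbb Ef(X_r)=\int\mathbb E[f(X_r+x)-f(X_r)]\,d(\nu_1-\nu_0)(x),\tag{2}$$
where $X_r=\mathrm{Poi}((1-r)\nu_0+r\nu_1)$.

Fixed-point amplification [20] takes a state whose marked component has norm at least $1/2$. With $O(\log(1/\epsilon))$ uses of the preparation and its inverse, it produces the normalized marked component within error $\epsilon$, up to a phase.

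Grünbaum's theorem [21] says that a halfspace whose boundary contains the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

### D. One-label protocols

**Definition 2.** Let $W=\bigoplus_{j\ge0}W_j$ be a graded separable Hilbert space, with a unit vector $o\in W_0$. A *protocol* is a finite product $V(x)$, $x\in[0,1]$, of steps of two kinds:

- a degree-preserving contraction independent of $x$;
- an evolution $e^{t\mathcal L(x)}$ with $t>0$ and
$$\mathcal L(x)=\sqrt x\,(A-A^\dagger)+J-AA^\dagger .$$

Here $A$ raises the degree by one and $J=-J^\dagger$ preserves it. Both are bounded and independent of $x$, and they may vary between steps. The *duration* is the sum of the times $t$. The *value* is $\chi(x)=\langle o|V(x)|o\rangle$.

Let $\mathcal C_S$ be the uniform closure of the values of protocols of duration at most $S$, and let $\mathcal H_S=\{\chi-1:\chi\in\mathcal C_S\}$.

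The degree will count the copies of the label's garbage state held in memory. Along an evolution,
$$\tfrac{d}{dt}\|\psi_t\|^2=-2\|A^\dagger\psi_t\|^2.\tag{3}$$
So $|\chi|\le1$, and $\ell_h\ge0$ for all $h\in\mathcal H_S$.

**Lemma 1.** The set $\mathcal C_S$ is convex, contains $1$, and is closed under $\chi(x)\mapsto\chi(cx)$ for $0<c\le1$. Also $\mathcal C_S\mathcal C_{S'}\subseteq\mathcal C_{S+S'}$, and every $\chi\in\mathcal C_S$ satisfies $|\chi(x)-\chi(0)|\le\sqrt{2Sx}$. If $V$ has duration $S$ and $M$ is a degree-preserving contraction, then $\langle o|V^\dagger MV|o\rangle\in\mathcal C_{2S}$.

*Proof.* Direct sums, on a common subdivision of time, give convex combinations. Running protocols consecutively on a tensor product gives products. Rescaling replaces $(t,A,J)$ by $(ct,A/\sqrt c,J/c)$. The adjoint of a step is a step, which gives the last claim.

Finally, $d\chi/d\sqrt x=\int\langle\psi^{\rm b}_t|(A-A^\dagger)\psi_t\rangle\,dt$, where $\psi^{\rm b}$ is the trajectory of $o$ under the adjoint protocol. By (3) and Cauchy–Schwarz, each of the two terms has modulus at most $\sqrt{S/2}$. ∎

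Let $\xi=\sum_{k\ge1}\upsilon_k/(k(k+1))\in[0,1]$, where the $\upsilon_k$ are independent and uniform on $[0,1]$. Put $h^\sigma(x)=\mathbb E\,h(xe^{-\sigma\xi})$ and $\mathcal H_S^\sigma=\{h^\sigma:h\in\mathcal H_S\}$. By Lemma 1, this is a convex subset of $\mathcal H_S$ containing $0$.

**Definition 3.** Distributions $\mathbf p,\mathbf q$ are *$(S,\sigma)$-separated* if some $h\in\mathcal H^\sigma_S$ satisfies
$$|h(\mathbf p)-h(\mathbf q)|>\sigma\big(1+\min\{\ell_h(\mathbf p),\ell_h(\mathbf q)\}\big).$$

## III. THE CANONICAL ALGORITHM

**Theorem 1.** Let $S\ge1$ and $0<\sigma\le1/10$. There is an algorithm that makes $\sqrt S\cdot\mathrm{poly}(\log(nS)/\sigma)$ queries and outputs a set $\mathcal K$ of distributions on $[n]$. No two members of $\mathcal K$ are $(S,\sigma)$-separated, and $\mathbf p\in\mathcal K$ with probability at least $0.99$.

We first evaluate one statistic, and then choose the statistics adaptively.

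### A. Run a protocol on all labels at once

**Lemma 2.** For $S\ge1$, $h\in\mathcal H_S$ and every $\mathbf p$, the number $e^{h(\mathbf p)}$ can be estimated within $\epsilon$, with probability at least $2/3$, using $O(\epsilon^{-4}\sqrt{S\log(n/\epsilon)})$ queries.

*Proof.* We have $e^h=\mathbb E(1+h)^m$ for $m$ Poisson with mean one. Truncating $m$ shows that $e^h$ is within $\epsilon/(2n)$ of a protocol value of duration $O(S\log(n/\epsilon))$. So it suffices to estimate $\prod_i\chi(p_i)$, for a protocol of duration $S$, with $O(\epsilon^{-4}\sqrt S)$ queries.

Let $\widetilde W=\bigoplus_jW_j\otimes\mathcal G^{\otimes j}$. Define $\mathbf A:\widetilde W^{\otimes n}\otimes\mathcal G\otimes\mathbb C^n\to\widetilde W^{\otimes n}$ as follows. On $\Psi\otimes g\otimes|i\rangle$, it applies $A$ in the $i$-th factor and appends $g$ to that factor's garbage. Write $\psi=U|0\rangle$ and $\mathbf A_\psi=\mathbf A(\,\cdot\otimes\psi)$.

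Start from $E=o^{\otimes n}$ and evolve with the generator
$$\mathbf A_\psi-\mathbf A_\psi^\dagger+\textstyle\sum_iJ_i-\mathbf A\mathbf A^\dagger,$$
where $J_i$ is $J$ on factor $i$. Apply each contraction of the protocol to all factors. The subspace $\bigotimes_i\bigoplus_jW_j\otimes\phi_i^{\otimes j}$ is invariant, and on it factor $i$ evolves by $\mathcal L(p_i)$. Hence the final vector satisfies $\langle E|\Psi_{\rm end}\rangle=\prod_i\chi(p_i)$.

Let primes refer to a second oracle $U'$, and put $\beta_t=\mathbf A^\dagger\Psi_t$. Then
$$-\tfrac d{dt}\langle\Psi|\Psi'\rangle=\langle\Psi\otimes(\psi'-\psi)|\beta'\rangle-\langle\beta|\Psi'\otimes(\psi'-\psi)\rangle+2\langle\beta|\beta'\rangle .$$
Regard $a=(S^{-1/4}\Psi_t\otimes|0\rangle)_t$ and $b=(\tfrac12S^{1/4}\beta_t)_t$ as $L^2$ functions of time. Let $\Omega$ be the direct sum of $\Psi_{\rm end}$, the function $(\sqrt2\beta_t)_t$, and the vectors $\sqrt{I-M^\dagger M}\,\Psi$ discarded at the contractions $M$. Integration gives
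$$1-\langle\Omega|\Omega'\rangle=2\langle(U'-U)a|b'\rangle-2\langle b|(U'-U)a'\rangle .$$

Put $v=(a+U^\dagger b)\oplus(Ua-b)$ and $\mathcal O=U\oplus U^\dagger$. Expanding shows that the right side equals $\langle v|v'\rangle-\langle\mathcal Ov|\mathcal O'v'\rangle$. The families $E\oplus\mathcal Ov$ and $\Omega\oplus v$, indexed by oracles, therefore have the same Gram matrix. After enlarging the space, one fixed unitary $\mathcal V$ maps the first family to the second. By (3), $\|v\|^2=2\|a\|^2+2\|b\|^2\le3\sqrt S$.

Prepare $K^{-1/2}\sum_{k=1}^K|k\rangle E\oplus0$. In round $k$, apply $\mathcal O$ to the last summand. Then apply $\mathcal V$ to the $k$-th component together with the last summand. Had the last summand started as $v/\sqrt K$, the result would be $K^{-1/2}(\sum_k|k\rangle\Omega\oplus v)$. So the overlap of the actual result with the initial state is within $\|v\|/\sqrt K$ of $\prod_i\chi(p_i)$.

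Take $K=O(\sqrt S/\epsilon^2)$ and perform $O(\epsilon^{-2})$ Hadamard tests. All states reached are polynomials of bounded degree in the entries of $U$ and $U^\dagger$, so a finite-dimensional workspace suffices. ∎

### B. Locate the distribution via cutting planes

Smoothed statistics depend on few parameters. Fix a small $\rho>0$, put $m=\lceil\log_2(2/\rho)\rceil$, and let $h\in\mathcal H_S^\sigma$. On $[0,\rho^2/(2S)]$, the function $h$ is within $\rho$ of $h(0)$.

Split the remaining range of $\log x$ into cells of length $w=\sigma/(4m+4)$. Differentiating the first $k$ uniform factors of $\xi$ bounds the $k$-th derivative of $y\mapsto h(e^y)$ by $2(2/\sigma)^kk!(k+1)!$. On a cell starting at $y_0$, expand $h$ in powers of $(\log x-y_0)/w$ up to degree $m-1$. The coefficients have modulus at most $2$, and the remainder is at most $2^{1-m}\le\rho$.

This gives a map $\Phi:[0,1]\to[0,1]^d$, with $d=\mathrm{poly}(\log(S/\rho)/\sigma)$, and vectors $c(h)\in\mathbb C^d$ such that
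$$\|c(h)\|_\infty\le2,\qquad |h(x)-c(h)\cdot\Phi(x)|\le\rho.\tag{4}$$
Set $\epsilon=\sigma/(200d)$. Choose $\rho$ to be a fixed power of $\sigma/(nS)$, small enough that $2n\rho\le\epsilon$. Let $\mathcal M$ be the set of positive measures of total mass $n$ on $[0,1]$.

**Algorithm 1** (canonical algorithm)

1. Set $K=K_0=\{\Phi(\mu):\mu\in\mathcal M\}$.
2. Choose $\mu\in\mathcal M$ with $\Phi(\mu)$ the centroid of $K$. Let $\mathcal B=\{h\in\mathcal H^\sigma_S:\ell_h(\mu)\le1\}$.
3. Choose at most $d$ functions $h_j\in\mathcal B$ such that every $c(h)$, $h\in\mathcal B$, is a combination of the $c(h_j)$ with coefficients of modulus at most $2$.
4. For each $j$, write $z_j=h_j(\mathbf p)-h_j(\mu)$. For $k=\lceil\log_24n\rceil,\dots,0$, compute an estimate $\hat z_j$ within $\epsilon$ of $2^{-k}z_j$, stopping early if $|\hat z_j|>4\epsilon$.
5. If all $|\hat z_j|\le4\epsilon$, return
$$\mathcal K=\{\mathbf q:|h(\mathbf q)-h(\mu)|\le\tfrac\sigma8(1+\ell_h(\mu))\text{ for all }h\in\mathcal H_S^\sigma\}.$$
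6. Otherwise take $j$ with $|\hat z_j|>4\epsilon$, and put $\zeta=|\hat z_j|/\hat z_j$. Keep the points $y\in K$ with $\operatorname{Re}[\zeta\,c(h_j)\cdot(y-\Phi(\mu))]\ge0$, and go to step 2. After $O(d\log(dn/\epsilon))$ rounds, return $\emptyset$.

*Proof of Theorem 1.* For step 3, choose among the $c(h)$ a basis of their span whose determinant is at least half the supremum in modulus. Cramer's rule bounds the coefficients.

In step 4, $|2^{-k}z_j|\le1$ at the start, and it is at most $10\epsilon$ whenever we continue. We have $2^{-k}h_j\in\mathcal H_S$ and $|e^{-2^{-k}h_j(\mu)}|\le e$. Lemma 2 therefore estimates $e^{2^{-k}z_j}$, and the principal logarithm gives $\hat z_j$. By repetition, all estimates are correct with probability $0.99$. Assume that they are.

At a cut, $\operatorname{Re}(\zeta z_j)\ge3\epsilon$. By (4), the point $\Phi(\mathbf p)$ satisfies the cut with margin $2\epsilon$. So the whole set $\Phi(\mathbf p)+\frac{\epsilon}{dn}(K_0-\Phi(\mathbf p))$ survives every cut. Grünbaum's theorem, applied in the affine hull of $K_0$, shows that step 5 returns within the allowed number of rounds.

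At that point all $|z_j|\le5\epsilon$. By (4), every $h\in\mathcal B$ satisfies
$$|h(\mathbf p)-h(\mu)|\le\epsilon+2d\cdot6\epsilon\le\sigma/8 .$$
For general $h\in\mathcal H^\sigma_S$, apply this to $h/(1+\ell_h(\mu))\in\mathcal B$. Hence $\mathbf p\in\mathcal K$.

Every $\mathbf q\in\mathcal K$ has $1+\ell_h(\mathbf q)\ge\frac12(1+\ell_h(\mu))$, so no two members are separated. The query bound follows from Lemma 2. ∎

## IV. OPTIMALITY OF ONE-LABEL PROTOCOLS

**Theorem 2.** There is an absolute constant $c$ with the following property. Let $T\ge1$, $0<\delta\le1/10$ and $\Lambda=\log(nT)/\delta$, and suppose $n\ge\Lambda^c$. If $Q(\mathcal N_\delta(\mathbf p),\mathcal N_\delta(\mathbf q))\le T$, then $\mathbf p$ and $\mathbf q$ are $(\Lambda^cT^2,\Lambda^{-11})$-separated.

We assume these hypotheses throughout the section. Taking $c$ large makes $\Lambda$ exceed any required constant. We first turn the algorithm's response to one extra label into a protocol, and then interpolate between $\mathbf p$ and $\mathbf q$.

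### A. Extract a protocol from an algorithm

**Lemma 3.** There are a Hilbert space graded by $\mathbb N^n$, an initial vector of degree zero, a degree-preserving accepting projector, and unitaries $V(\mathbf w)$ for $\mathbf w\in[0,1]^n$, with the following properties.

- $V(\mathbf w)$ is a product of fixed degree-preserving unitaries and $T_0=O(T\log2T)$ factors $\exp\sum_i\sqrt{w_i}(A_i-A_i^\dagger)$.
- In each factor, $A_i$ raises the $i$-th degree by one and fixes the others, and $\sum_iA_iA_i^\dagger\preceq I$.
- Suppose $\frac12\le\|\mathbf w\|_1\le2$. The acceptance probability is at most $0.05$ if $\mathbf w/\|\mathbf w\|_1\in\mathcal N_\delta(\mathbf p)$, and at least $0.95$ if $\mathbf w/\|\mathbf w\|_1\in\mathcal N_\delta(\mathbf q)$.

The proof is in the Appendix. For a multiset $X$ of at most $n$ masses, zeros allowed, let $f(X)$ be the acceptance probability when $X$ is placed on uniformly random distinct labels. The other labels receive mass zero. Put $f(X)=0$ if $|X|>n$.

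A *unitary process of length $T_1$* is a product of fixed degree-preserving unitaries and $T_1$ factors $\exp(\sqrt x(A-A^\dagger)+J)$ with $\|A\|\le1$, applied to $o$. Regard each factor as an evolution for unit time. The *load* $\lambda(x)\le1$ is the time average of $\|A^\dagger\psi_t\|^2$.

**Lemma 4.** Let $0<\gamma\le1$. Adding $-(\gamma/T_1)AA^\dagger$ to each exponent gives a protocol of duration $T_1^2/\gamma$. Let $\psi,\psi'$ be the final vectors without and with this damping, and put $\Delta=1-\|\psi'\|^2$. Then
$$|1-\langle\psi|\psi'\rangle|\le\gamma\lambda,\qquad\Delta\le2\gamma\lambda,\qquad\|\psi-\psi'\|^2\le\gamma\Delta/2 .$$

*Proof.* Put $\kappa=\gamma/T_1$. A damped factor is a step with operators $\kappa A,\kappa J$ and time $1/\kappa$. We have $\Delta=2\kappa\int\|A^\dagger\psi_t'\|^2dt$.

Let $z=|1-\langle\psi|\psi'\rangle|$. Differentiating the inner product gives
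$$z\le\kappa\int\|A^\dagger\psi_t\|\,\|A^\dagger\psi'_t\|\,dt\le\sqrt{\gamma\lambda\Delta/2}.$$
Also $\Delta/2\le1-\|\psi'\|\le z$. These give the first two bounds. Duhamel's formula gives $\|\psi-\psi'\|\le\kappa\int\|A^\dagger\psi'_t\|dt\le\sqrt{\gamma\Delta/2}$. ∎

**Lemma 5.** Let $X=X_0+\mathrm{Poi}(\nu)$, where $X_0$ is an independent random multiset. Put $u(x)=\mathbb E[f(X+x)-f(X)]$.

(a) $\int u^2d\nu\le1$.

(b) Some unitary process of length $T_0$ has a degree-preserving $\pm1$ observable of mean $u(x)$, and its load satisfies $\int\lambda\,d\nu\le1$.

(c) For $0<\gamma\le1$, some $h\in\mathcal H_{36T_0^2/\gamma}$ satisfies $\int|h+\mathrm iu+u^2|\,d\nu=O(\gamma)$.

*Proof.* (a) The variable $\sum_{x\in\mathrm{Poi}(\nu)}u(x)-\int u\,d\nu$ has mean zero and variance $\int u^2d\nu$. By (1), its covariance with $f(X)$ is also $\int u^2d\nu$. Apply Cauchy–Schwarz.

(b) Hold $X$, a placement of $X+x$, and all coins in superposition. Run the circuit of Lemma 3, or reject without running it if $|X|\ge n$. Grade the space by the degree of the label carrying $x$. The other labels contribute only to $J$. With probability $1/2$, output the circuit's answer, where $+1$ means acceptance. Otherwise output $+1$ with probability $1-\mathbb Ef(X)$. The mean is $u(x)$.

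Given the placed masses and the coins, the state at any time does not depend on which label is distinguished. The quantities $\|A_i^\dagger\psi_t\|^2$ sum to at most one. So (1) gives $\int\lambda\,d\nu\le1$.

(c) Let $V$ be this process and $Z$ its observable. Put $R=V^\dagger ZV$ and $G=V^\dagger\frac{I+\mathrm iZ}{\sqrt2}V$. The process $-\mathrm i\,G^\dagger(2|o\rangle\langle o|-I)RG$ has length $6T_0$. Its final vector $\psi$ satisfies
$$\chi:=\langle o|\psi\rangle=-\mathrm i[(1-\mathrm iu)(u+\mathrm i)-u]=1-u^2-\mathrm iu .$$

Every intermediate state is a combination, with bounded coefficients, of $V_to$ and $V_tRo$, where $V_t$ is a partial run of $V$. The argument of (b) applies to both trajectories, because $R$ is controlled by the registers holding the random choices. So the new load $\lambda$ has $\int\lambda\,d\nu=O(1)$.

The component of $o$ orthogonal to $\psi$ has norm $\sqrt{1-|\chi|^2}\le|u|$. By Lemma 4, damping changes $\chi$ by at most $\gamma\lambda+\gamma|u|\sqrt\lambda$. Integrate and use (a). ∎

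### B. Interpolate between two distributions

*Proof of Theorem 2.* Suppose that $\mathbf p,\mathbf q$ are not separated as stated. Set
$$\delta_0=\delta/10,\quad B=\lceil\Lambda^3\rceil,\quad\theta=\Lambda^{-4},\quad\gamma=\Lambda^{-9},\quad\eta=\Lambda^{-10},\quad\sigma=\Lambda^{-11}.$$

A *noisy copy* of $x$ is $\tilde x=xe^{-\delta_0\upsilon-\sigma\xi}$, with $\upsilon$ independent and uniform on $[0,1]$. Write $\tilde g(x)=\mathbb E g(\tilde x)$. If $h\in\mathcal H_S$, then $\tilde h\in\mathcal H_S^\sigma$. The average over $\upsilon$ alone ensures that
$$|\tilde g(x)-\tilde g(y)|\le2\|g\|_\infty|\log(x/y)|/\delta_0 .\tag{5}$$
For a multiset $P$, let $\nu_P=(1-\delta_0)\sum_{x\in P}\mathrm{law}(\tilde x)$.

*Matching the largest masses.* Call the $B$ heaviest labels of each distribution its *top* labels, omitting any of mass zero. Cover each top mass $x$ of either distribution by $[xe^{-\eta},xe^\eta]$. Each connected component $I$ of the union has logarithmic length at most $4B\eta$.

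In each $I$, let $k$ be the larger of the two numbers of top labels. Match $k$ labels of $\mathbf p$ in $I$ with $k$ labels of $\mathbf q$ in $I$, taking top labels first. If one side has fewer than $k$ labels, match as many as possible. Then the following holds, also with the roles exchanged:

(∗) If a top label of $\mathbf p$ in $I$ is unmatched, then $\mathbf p$ has more top labels in $I$ than $\mathbf q$ has labels in $I$.

Let $C,C'$ be the matched masses of $\mathbf p,\mathbf q$, and let $P,P'$ be the remaining masses. Note that $|C|\le2B$. Define
$$\varphi(r)=\mathbb Ef\big(C+\mathrm{Poi}((1-r)\nu_P+r\nu_{P'})\big).$$

*The function $\varphi$ is nearly constant.* Fix $0<r<1$ and put $\bar r=\min\{r,1-r\}$. Take $u$ and $h$ from Lemma 5 for this background. Its intensity dominates both $\bar r\nu_P$ and $\bar r\nu_{P'}$. By (2),
$$|\varphi'(r)|\le|\tilde h(P')-\tilde h(P)|+O(\gamma/\bar r),\qquad\ell_{\tilde h}(\mathbf p)=O(B+1/\bar r).$$
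By (5), $|\tilde h(C)-\tilde h(C')|=O(B^2\eta/\delta_0)$. Since $\tilde h$ does not separate $\mathbf p$ from $\mathbf q$,
$$|\varphi'(r)|=O(\gamma+\sigma B+B^2\eta/\delta_0)/\bar r=O(\Lambda^{-3}/\bar r).$$
Where $\bar r<n^{-2}$, use $|\varphi'|\le2n$ instead. Integrating gives $|\varphi(1)-\varphi(0)|\le0.1$.

*The endpoints differ.* Split $P=P_0+P_1$, where $P_1$ consists of the unmatched top labels. Let $Y$ consist of $C$, one noisy copy of each member of $P_1$, and $\mathrm{Poi}(\nu_{P_0})$.

Count the points of $Y$ arising from the $j$ heaviest positive masses of $\mathbf p$. For $j\le B$, the count is exactly $j$. For $j>B$, a Chernoff bound puts it within $2\delta_0j$ of $j$, except with probability $2e^{-\delta_0^2j/3}\le n^{-2}$. Also $|Y|\le n$, except with probability $1/n$.

Masses move by factors of at most $e^{2\delta_0}$. So, with probability at least $0.99$, for all $t$,
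$$N_Y(e^{2\delta_0}t)\le e^{3\delta_0}N_{\mathbf p}(t),\qquad N_{\mathbf p}(e^{2\delta_0}t)\le e^{3\delta_0}N_Y(t).$$
The total mass of $Y$ is then within a factor $e^{5\delta_0}$ of one, and its normalization lies in $\mathcal N_\delta(\mathbf p)$. Hence $\mathbb Ef(Y)\le0.06$.

To pass from $Y$ to $\varphi(0)$ we use the following lemma, proved in the Appendix.

**Lemma 6.** In this setting, let $X=X_0+\mathrm{Poi}(\nu_{P_0})$ with $|X_0|\le103B$, and define $u$ as in Lemma 5. Then $|\tilde u(x)|\le\theta$ for all $x\in P_1$.

Condition on the multiplicities in $\mathrm{Poi}(\nu_{P_1})$. By Markov's inequality, their sum is at most $100B$ with probability at least $0.99$. Remove the noisy copies of $P_1$ from $Y$ one at a time, and then insert the Poisson copies one at a time. By Lemma 6, each step changes $\mathbb Ef$ by at most $\theta$. Thus
$$\varphi(0)\le0.06+0.01+101B\theta\le0.1 .$$

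The same argument for $\mathbf q$ gives $\varphi(1)\ge0.9$, because using $C$ in place of $C'$ moves masses by factors of at most $e^{4B\eta}\le e^{2\delta_0}$. This contradicts $|\varphi(1)-\varphi(0)|\le0.1$. ∎

## V. CONSEQUENCES

### A. Universal estimation and testing

**Theorem 3.** Let $T,\delta,\Lambda,n$ be as in Theorem 2. There is an algorithm that makes $\Lambda^{O(1)}T$ queries and outputs a set $\mathcal K$. With probability at least $0.99$, it contains $\mathbf p$ and has both of the following properties.

(i) For every symmetric $F$ that can be estimated within $\epsilon$ using $T$ queries, and every $\hat{\mathbf p}\in\mathcal K$,
$$|F(\hat{\mathbf p})-F(\mathbf p)|\le2\epsilon+2\omega_F(\delta).$$

(ii) Let $\mathcal Y,\mathcal Z$ be any sets such that $Q(\mathcal N_\delta(\mathbf y),\mathcal N_\delta(\mathbf z))\le T$ for each pair $\mathbf y\in\mathcal Y$, $\mathbf z\in\mathcal Z$. If $\mathbf p\in\mathcal Y\cup\mathcal Z$, then $\mathbf p\in\mathcal Y$ exactly when $\mathcal K$ meets $\mathcal Y$.

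*Proof.* Run Algorithm 1 with $S=\Lambda^cT^2$ and $\sigma=\Lambda^{-11}$. By Theorem 2, no $T$-query algorithm distinguishes the neighborhoods of two members of $\mathcal K$. This gives (ii). If (i) failed, thresholding the estimate of $F$ would distinguish $\mathcal N_\delta(\mathbf p)$ from $\mathcal N_\delta(\hat{\mathbf p})$. ∎

For fixed $\alpha\in[0,\infty]$ and $\epsilon\ge1/\mathrm{polylog}\,n$, the plug-in estimate $H_\alpha(\hat{\mathbf p})$ therefore reaches error $3\ep silon$ at the optimal cost for error $\epsilon$, up to polylogarithmic factors.

For the formula, define
$$D_\sigma(\mathcal Y,\mathcal Z)=\sup_{\mathbf y\in\mathcal Y,\ \mathbf z\in\mathcal Z}\ \inf\{\sqrt S:S\ge1,\ \mathbf y,\mathbf z\text{ are }(S,\sigma)\text{-separated}\}.$$
Suppose that $T$ queries distinguish the $\delta$-perturbations of members of $\mathcal Y$ from those of members of $\mathcal Z$. With $\sigma=\Lambda^{-11}$, Theorems 1 and 2 give
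$$\Lambda^{-O(1)}\,Q(\mathcal Y,\mathcal Z)\le D_\sigma(\mathcal Y,\mathcal Z)\le\Lambda^{O(1)}\,T .$$

Symmetry is essential for the reduction to pairs. Encode $z\in\{0,1\}^n$ by the uniform distribution on $\{(i,z_i)\}$. Any two such distributions can be told apart with $O(\sqrt n)$ queries, but the parity of $z$ needs $\Omega(n)$.

### B. Guessing with $s$ attempts

Let $\Gamma_s(\mathbf p)=\int_0^\infty\min\{N_{\mathbf p}(t),s\}\,dt$ be the sum of the $s$ largest probabilities. A $\delta$-perturbation changes it by a factor of at most $e^{2\delta}$.

**Theorem 4.** For $1\le s\le n$, the quantity $\Gamma_s$ can be estimated within a factor $17$ using $\widetilde O(n^{3/4}s^{-1/4})$ queries. For fixed $C>1$ and $\kappa>0$, and for $s\le n^{1-\kappa}$, estimating it within a factor $C$ requires $\Omega(n^{3/4-\kappa}s^{-1/4})$ queries.

*Proof of the upper bound.* By Theorem 1, it suffices to separate any decreasingly sorted $\mathbf p,\mathbf q$ with $\Gamma_s(\mathbf p)>17\Gamma_s(\mathbf q)$. Some $k\le s$ satisfies
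$$p_k\ge4q_{\lceil k/4\rceil},\qquad kp_k\ge\frac{s}{n(1+\log n)},$$
since otherwise $\Gamma_s(\mathbf p)\le16\Gamma_s(\mathbf q)+s/n\le17\Gamma_s(\mathbf q)$. Put $t=p_k/2$ and $r_*=\sqrt{kt}\le1$.

Take orthonormal $v_j\in W_j$ and $e_j\in W_{j+1}$ for $0\le j\le m=O(\log n)$. Set $o=v_0$ and $v_{m+1}=0$. For $0<r\le1$, let
$$D_r=\sum_{j=0}^m|e_j\rangle\big(\sqrt x\langle v_j|-\mu_j\langle v_{j+1}|\big),$$
where $\mu_0=\sqrt{t/r}$ and $\mu_j=\sqrt t$ for $j\ge1$. The operator $g(D_r-D_r^\dagger)-g^2\sum_j|e_j\rangle\langle e_j|$ is an allowed generator. As $g\to\infty$, its evolution for time $\tau$, compressed to the span of the $v_j$, tends to $e^{-\tau D_r^\dagger D_r}$ uniformly in $x$.

Suppose $x\ge1.8t$. Rows $j\ge1$ give $t\sum_{j\ge1}|y_j|^2=O(\|D_ry\|^2)$. Row zero then gives $rt|y_0|^2=O(\|D_ry\|^2)$. So $D_r^\dagger D_r\succeq\Omega(rt)I$.

Suppose $x\le t/2$. Then $\|D_ry\|^2=\Omega(t)\|y\|^2$ whenever $y_0=0$. The vector
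$$y^{(r)}=v_0+\sqrt r\sum_{j=1}^m(x/t)^{j/2}v_j$$
has $\|D_ry^{(r)}\|^2\le2^{-m}$. Hence time $O(t^{-1}\log n)$ implements the projector onto $y^{(r)}$ within $n^{-5}$.

Increase $\sqrt r$ from $0$ to $\sqrt{r_*}$ in $R=\lceil20/r_*\rceil$ equal increments, projecting in this way after each. Extend the last step to time $O((r_*t)^{-1}\log n)$, and let $\chi(x)$ be the squared norm of the result. By Lemma 1, $\chi\in\mathcal C_S$ with
$$S=\widetilde O(t^{-3/2}k^{-1/2})\le\widetilde O(n^{3/2}s^{-1/2}).$$

For $x\ge1.8t$, we have $\chi\le1/4$. For $x\le t/2$, consecutive vectors $y^{(r)}$ have squared angle at most $2r_*x/(R^2t)$, so $1-\chi\le kx/10+1/(10n)$.

Take $h=(\chi-1)/k$ and $\sigma=1/10$. Fewer than $k/4$ masses of $\mathbf q$ exceed $t/2$. Thus $-h^\sigma(\mathbf p)\ge0.75$ and $-h^\sigma(\mathbf q)\le0.45$, and the pair is separated. ∎

*Proof of the lower bound.* Fix integers $K\ge2$ and $M>2C^2K$ with $2^{1-K}\le\kappa/4$. Let $\mathbf p$ have $\lfloor n/(2K)\rfloor$ labels of each mass $b,2b,\dots,Kb$, where $b=\Theta(1/n)$ normalizes it. Let $c_k\in\mathbb Z$ be the Lagrange coefficients that extrapolate from $1,\dots,K$ to $M$.

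Form $\mathbf q$ by adding $s$ labels of mass $Mb$ and changing the number of labels of mass $kb$ by $-sc_k$. Since $\sum c_k=1$ and $\sum kc_k=M$, this is a distribution for large $n$. We have $\Gamma_s(\mathbf q)/\Gamma_s(\mathbf p)=M/K$, so an estimator distinguishes $\mathcal N_{0.1}(\mathbf p)$ from $\mathcal N_{0.1}(\mathbf q)$.

Let $\chi=1+h$ be a protocol value of duration at most $S=n^{3/2-\kappa/4}s^{-1/2}$. Note that $bS\ge1$. With brackets denoting divided differences,
$$|h(\mathbf q)-h(\mathbf p)|=O(s)\,b^K\big|\chi[b,\dots,Kb,Mb]\big| .$$
Replace $\sqrt x$ by a real variable $a$. The grading makes $\chi$ even in $a$. So this divided difference equals the one in $a$ at the nodes
$$(a_1,\dots,a_{2K+1})=(\sqrt b,\dots,\sqrt{Kb},\sqrt{Mb},-\sqrt{Kb},\dots,-\sqrt b).$$

Let $Y_k$ be $b^{(k-1)/2}$ times the divided difference of the trajectory at $a_1,\dots,a_k$. For $2\le k\le K+1$, it starts at zero, and the Leibniz rule gives
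$$\dot Y_k=\mathcal L(a_k^2)Y_k+\sqrt b\,(A-A^\dagger)Y_{k-1}.$$
Put $y_k=\sup_t\|Y_k\|^2$ and $E_k=\int\|A^\dagger Y_k\|^2dt$. Integrating the derivative of $\|Y_k\|^2$ gives
$$\max\{y_k,2E_k\}\le2\sqrt{bS}\big(\sqrt{E_ky_{k-1}}+\sqrt{y_kE_{k-1}}\big).\tag{6}$$

Put $E=(1+\ell_h(\mathbf p))/n$ and $z=bSE\ge E$. By (3), the trajectory at each mass $kb$ has $\int\|A^\dagger\psi_t\|^2dt\le\ell_h(kb)=O(E)$. Hence $E_k=O(E)$ for $k\le K$. Starting from $y_1\le1$, inequality (6) yields
$$y_K=O(w),\qquad y_{K+1}+E_{K+1}=O(bSw),\qquad w=z+z^{1-2^{1-K}} .$$

Let $Z_K$ be the analogue of $Y_K$ for the adjoint protocol at the last $K$ nodes. It obeys the same bounds. Duhamel's formula gives
$$b^K\chi[a_1,\dots,a_{2K+1}]=\sqrt b\int\langle Z_K|(A-A^\dagger)Y_{K+1}\rangle\,dt=O(bSw).$$
Since $z\ge1/n$, we have $w\le2zn^{\kappa/4}$. Therefore
$$|h(\mathbf q)-h(\mathbf p)|=O(n^{-\kappa/4})(1+\ell_h(\mathbf p))$$
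throughout $\mathcal H_S$. The pair is not $(S,\sigma)$-separated for any inverse polylogarithmic $\sigma$, and Theorem 2 gives the bound. ∎

## Appendix

### Proof of Lemma 3

Reduce the error of the given algorithm to $0.01$. Take a register containing orthonormal states $|\bot\rangle$ and $|g,i\rangle$, for $g\in[D]$ and $i\in[n]$. For unit complex numbers $\omega_{gi}$, put
$$\zeta=\sum_{g,i}\sqrt{w_i/D}\;\omega_{gi}|g,i\rangle,\qquad K=|\zeta\rangle\langle\bot|-|\bot\rangle\langle\zeta| .$$
If $\frac12\le\|\mathbf w\|_1\le2$, then $e^K|\bot\rangle$ has amplitude $\sin\|\zeta\|>1/2$ on $\zeta/\|\zeta\|$.

Fixed-point amplification prepares this vector within $\epsilon'/T$, for a small constant $\epsilon'$, using $O(\log2T)$ applications of $e^{\pm K}$. The resulting unitary is equally close in operator norm to an exact oracle for $\mathbf w/\|\mathbf w\|_1$, because a small rotation corrects its first column. Substitute it into the algorithm. We obtain a circuit with error at most $0.02$ and $T_0$ factors $e^{K\otimes Z}$, where the control operator $Z$ is diagonal with entries $0,\pm1$.

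Now hold the phases in uniform superposition. In the Fourier basis of $\ell^2(\mathbb Z^{D\times n})$, multiplication by $\omega_{gi}$ is a shift. We have $K\otimes Z=\sum_i\sqrt{w_i}(A_i-A_i^\dagger)$ with
$$A_i=D^{-1/2}\sum_g\omega_{gi}|g,i\rangle\langle\bot|\otimes Z .$$
Compress these operators to $\ell^2(\mathbb N^{D\times n})$, and let the $i$-th degree be the sum over $g$ of the coordinates $(g,i)$. Cauchy–Schwarz gives $A_iA_i^\dagger\preceq\sum_g|g,i\rangle\langle g,i|$, which proves the second property.

On a unit vector of this subspace, compression discards only the terms in which a coordinate $(g,i)$ becomes $-1$. These are orthogonal for different $(g,i)$, and their total squared norm is at most $1/D$. By Duhamel's formula, the final state changes by at most $T_0/\sqrt D$. The bound $T_0$ does not depend on $D$, so we may take $D=10^6T_0^2$. ∎

### Proof of Lemma 6

Suppose that $|\tilde u(x)|>\theta$, and let $I$ be the interval containing $x$. We construct a statistic that counts the labels in $I$.

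Lemma 3 gives $|u(y)-u(0)|\le4T_0\sqrt y$. Also $|u(0)|\le\Pr[|X|\ge n]\le\theta/2$. Hence $x^{-1/2}\le8T_0/\theta$.

Put $\bar u(y)=\mathbb E\,u(ye^{-\delta_0\upsilon})$, so that $\tilde u=\bar u^\sigma$. The Lipschitz bound (5) also holds for $\bar u$. Therefore $|\bar u|\ge\theta/2$ on $I\cap[0,1]$.

Consider the following unitary process on a mass $y$.

1. Run the process of Lemma 5(b) $O(\theta^{-2}\log n)$ times. In each run, multiply $A$ by $e^{-\delta_0\upsilon/2}$ for a fresh $\upsilon$ held in superposition. This estimates $\bar u(y)$ within $\theta/8$. Raise a flag if the estimate has modulus at least $3\theta/8$.
2. If the flag is raised, estimate $\sqrt y$ within $\eta\sqrt x/100$. For this, use phase estimation on $\exp(\sqrt y(|1\rangle\langle0|-|0\rangle\langle1|))$, where $|j\rangle$ has degree $j$.
3. Accept if the flag is raised and the estimate of $y$ lies in $I$, at logarithmic distance at least $\eta/2$ from its ends.

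Let each estimate fail with probability at most $n^{-2}$. The length is $T_1=\Lambda^{O(1)}T$.

Feed in $y=ze^{-\sigma\xi}$. If $z$ is a top mass in $I$, the process accepts with probability at least $1-2n^{-2}$. If $z\notin I$, it accepts with probability at most $n^{-2}$.

Now sum over the masses $z$ of $\mathbf p$ and average over $\xi$. At most $3B$ of these masses lie outside $P_0$. By Lemma 5(b), the total load of step 1 is at most $3B+2$. By Lemma 5(a) and Jensen's inequality, $\sum_{z\in P_0}\mathbb E\,\bar u(y)^2\le2$. So the flag probabilities sum to at most $32\theta^{-2}+3B+1$. The load of step 2 is at most the flag probability. Thus both the loads and the acceptance probabilities sum to $O(\Lambda^8)$.

Damp the process as in Lemma 4, with $\gamma=\Lambda^{-9}$. Let $a$ and $a'$ be the squared norms of the accepting parts of $\psi$ and $\psi'$. Then
$$a'\le2a+\gamma\Delta,\qquad a'\ge a-2\gamma,\qquad\Delta\le2\gamma\lambda .$$
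Let $M$ multiply the accepting part by $\mathrm i$, and put $h=\langle\psi'|M|\psi'\rangle-1$. By Lemma 1, $h\in\mathcal H_{2T_1^2/\gamma}\subseteq\mathcal H_{\Lambda^cT^2}$. Moreover $\operatorname{Im}h=a'$ and $\ell_h=a'+\Delta$.

It follows that $\ell_{h^\sigma}(\mathbf p)=O(\Lambda^8)$. Since the pair is not separated,
$$|h^\sigma(\mathbf p)-h^\sigma(\mathbf q)|=O(\Lambda^{-3}),\tag{7}$$
and in particular $\ell_{h^\sigma}(\mathbf q)=O(\Lambda^8)$.

Let $k\le B$ be the number of top labels of $\mathbf p$ in $I$. By (∗), $\mathbf q$ has at most $k-1$ labels in $I$. Therefore
$$\operatorname{Im}h^\sigma(\mathbf p)\ge k(1-2n^{-2}-2\gamma)\ge k-O(1/\Lambda),$$
$$\operatorname{Im}h^\sigma(\mathbf q)\le k-1+2/n+\gamma\,\ell_{h^\sigma}(\mathbf q)\le k-1+O(1/\Lambda).$$
This contradicts (7). ∎

## References

[1] P. Valiant, "Testing symmetric properties of distributions," *SIAM J. Comput.*, 2011.

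[2] G. Valiant and P. Valiant, "The power of linear estimators," *FOCS*, 2011.

[3] J. Acharya, H. Das, A. Orlitsky, and A. T. Suresh, "A unified maximum likelihood approach for estimating symmetric properties of discrete distributions," *ICML*, 2017.

[4] Y. Han, J. Jiao, and T. Weissman, "Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance," arXiv:1802.08405.

[5] Z. Xiong, C. Gao, and L. Li, "Improved quantum algorithms for Rényi entropies estimation," arXiv preprint, October 2026.

[6] S. Bravyi, A. W. Harrow, and A. Hassidim, "Quantum algorithms for testing properties of distributions," arXiv:0907.3920.

[7] T. Li and X. Wu, "Quantum query complexity of entropy estimation," *IEEE Trans. Inf. Theory*, 2019.

[8] A. Gilyén and T. Li, "Distributional property testing in a quantum world," arXiv:1902.00814.

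[9] K. Chen, M. Gao, T. Li, Q. Wang, and X. Wang, "Quantum multi-level estimation of functionals of discrete distributions," arXiv:2605.03685.

[10] Z. Xiong, C. Gao, Q. Wang, and L. Li, "Towards quantum query-optimal Rényi entropy estimation," arXiv:2610.19936.

[11] A. Belovs and D. Yolcu, "One-way ticket to Las Vegas and the quantum adversary," arXiv preprint, 2023.

[12] C. Y.-Y. Lin and H.-H. Lin, "Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester," *Theory of Computing*, 2016.

[13] K. Chen, Q. Wang, and Z. Zhang, "A list of complexity bounds for property testing by quantum sample-to-query lifting," arXiv preprint, 2025.

[14] M. Bun, R. Kothari, and J. Thaler, "The polynomial method strikes back: Tight quantum query bounds via dual polynomials," *Theory of Computing*, 2020.

[15] C. Kayal, F. Magniez, S. Sen, and D. Szabó, "Quantum query lower bounds from classical moment matching," arXiv:2611.05117.

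[16] M. Zhandry, "How to record quantum queries, and applications to quantum indifferentiability," *CRYPTO*, 2019.

[17] A. Ambainis, M. Kokainis, and J. Vihrovs, "Elementary proofs of quantum lower bounds for element distinctness, k-sum and k-distinctness," arXiv:2610.32693.

[18] A. Belovs, "Tight quantum lower bound for k-distinctness," arXiv:2604.05133.

[19] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[20] T. J. Yoder, G. H. Low, and I. L. Chuang, "Fixed-point quantum search with an optimal number of queries," *Phys. Rev. Lett.*, 2014.

[21] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, 1960.
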